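# Linearizing Bounded Polynomial Constraints with a Number of Clauses Independent of the Degree and the Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** Borralleras et al. translate integer polynomial constraints into SAT modulo linear arithmetic with $O(V\log K)$ new clauses, where $V$ counts the occurrences of variables in non-linear monomials and $K$ bounds the domains used for case analysis. Their translation is complete when every monomial has degree at most one in the unbounded variables. Under the same hypothesis, we obtain an equisatisfiable formula with $O(n+m+\tau)$ new unit clauses. Here $m$ is the number of non-linear atoms, $n$ is the number of variables in them, and $\tau\le n\lceil\log K\rceil$ is the weight of a vertex cover. For expanded polynomials with exponents in unary the translation takes polynomial time, although its coefficients can be long. If all variables are bounded, all solutions are preserved. We also prove that every solution-preserving linearization of $m$ monomials over bounded intervals has at least $(n+m+\tau)/8$ atoms. Our translation is therefore optimal up to a constant factor on each such input.

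**Keywords** Non-linear arithmetic · polynomial constraints · linearization · SAT modulo theories · lower bounds

## 1 Introduction

Termination provers and invariant generators spend much of their time solving polynomial constraints over the integers. As this problem is undecidable [14], solvers either refine a linear abstraction on demand [6,7], or bound some of the variables and translate the result into linear arithmetic [4,5]. This paper is concerned with the size of translations of the second kind.

Borralleras, Lucas, Oliveras, Rodríguez-Carbonell and Rubio [4] remove the bounded variables from each monomial one at a time, by a case analysis on their digits. With a constant base and a constant threshold for large domains, they add $O(V\log K)$ unit or binary clauses [4, Lemma 10]. Here $V$ is the number of occurrences of variables in non-linear monomials, counted with their exponents, and $K$ is the largest size of a domain used in a case analysis. The count can be reduced by sharing intermediate monomials, but choosing a smallest set of them is NP-hard [4, Lemma 7].

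Our starting point is that one case analysis can serve many products. For instance, if $x,y_1,y_2$ lie in $[0,9]$ and $z_1,z_2$ in $[0,81]$, then $z_1=xy_1\wedge z_2=xy_2$ is equivalent to

$$z_1+100z_2=x\cdot(y_1+100y_2).$$

This still takes one digit position for each occurrence of a variable. To remove the dependence on $V$, we store all terms as residues of a single integer. That integer is built with one multiplication per variable, and the value of a whole polynomial is read from it with four inequalities.

Let $m$ be the number of non-linear atoms or, if preferred, of non-linear monomials, and let $n$ be the number of variables in them. Let $\tau$ be the least sum of the bit lengths of the domains of a set of variables that, once fixed, makes every monomial linear. Our results are the following.

- For every constraint that the rules of [4] can linearize, we compute in polynomial time an equisatisfiable linear formula with $O(n+m+\tau)$ new unit clauses (Theorem 2 and Lemma 4). If all variables are bounded, the solutions correspond bijectively (Theorem 1).
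- For every system of monomials over bounded intervals, a solution-preserving linearization needs $(n+m+\tau)/8$ atoms, whatever its Boolean structure, auxiliary integer variables and coefficients (Theorem 3). The same holds for polynomials with any prescribed monomials and almost all sufficiently long coefficients (Lemma 6).
- The upper bound extends to explicitly listed finite domains of rationals (Corollary 1), for which the rules of [4] produce $O(VK)$ clauses.

For example, take one polynomial containing all monomials of a fixed degree $d\ge2$ in $n$ variables, each with $K$ values. The bound drops from $O(n^d\log K)$ to $O(n\log K)$.

As in [4], size means number of clauses. Our coefficients have polynomial length but are in general longer than those of [4], and we make no claim about solving times. For bounded monomials of fixed degree, coefficients of logarithmic length suffice (Lemma 5). When some variables are unbounded we keep satisfiability but discard very large solutions. For general polynomials this loss cannot be avoided (Lemma 7).

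Linearization has also been studied in integer programming. Glover [8] handles one quadratic function of $n$ 0–1 variables with $O(n)$ constraints. Gupte et al. [9] analyze binary expansion for bilinear terms, and Adams and Henry [1] encode products of functions of discrete variables with logarithmically many binary variables. Li, Huang and Fang [12] obtain $O(nK)$ constraints for cubic programs. Raghunathan et al. [16] optimize the choice of intermediate monomials. Walter [19] shows that a generic real polynomial in $n$ 0–1 variables needs $2^n-n-1$ auxiliary variables if it has to be an affine combination of them and the inputs, and they are all Boolean. In another direction, Mansutti and Starchak [15] prove a polynomial bound on the length of solutions when a single unbounded variable multiplies the others. We know of no earlier polynomial-time linearization with the bound above.

Several of our tools are borrowed. The example above is Kronecker substitution (see [10]), and Kratsch [11] stores tables in the constants of an integer program. Computing on many residues at once is familiar from homomorphic encryption [18]. Our moduli are those of Gödel's $\beta$-function, and substituting a congruent argument into a polynomial is a standard Diophantine device [14]. The sums of fractions in Lemma 3 resemble those of the explicit Chinese remainder theorem [3]. Theorem 3 refines the midpoint argument of Lubin, Vielma and Zadik [13], and Lemma 7 ends with a dimension count in the spirit of [19].

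Section 2 introduces systems and their covers, and Section 3 presents the translation. Section 4 deals with the choice of the cover and the length of the coefficients. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Polynomial Systems and Covers

Variables range over the integers unless stated otherwise, $[a,b]$ denotes an integer interval, and logarithms are in base 2. Polynomials are given as sums of terms, with coefficients in binary and exponents in unary. A *linear formula* is a Boolean combination of linear equations and inequalities, called its *atoms*.

**Definition 1 (System)** A *system* $S$ is a conjunction $\bigwedge_{a=1}^m w_a=f_a$, where the $f_a$ are integer polynomials in $n$ variables and the $w_a$ are distinct further variables. It is *pure* if every $f_a$ is a non-linear monomial. Each of the $n$ variables $v$ is either *unbounded* or has a *domain* $[\mathcal L_v,\mathcal U_v]$ with $K_v\ge2$ elements. Its *weight* $\kappa_v$ is $\infty$ in the first case and $\lceil\log K_v\rceil$ in the second.

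Any polynomial constraint can be written as $L\wedge S$, with $L$ linear, by giving a name $w_a$ to the polynomial of each non-linear atom. Naming each non-linear monomial instead gives a pure system, as in [4, Lemma 1]. Domains come from the bounds that are conjuncts of $L$, and variables with only one possible value are substituted away.

**Definition 2 (Cover)** A set $X$ of variables is a *cover* of $S$ if each monomial of $S$ has degree at most one in the variables outside $X$. Its weight is $\kappa(X)=\sum_{x\in X}\kappa_x$. The least weight of a cover is denoted by $\tau$.

The rules of [4] reach a linear formula exactly when $\tau<\infty$. In a pure system, each monomial contains at most one variable outside a given cover, so $n\le m+\tau$.

**Definition 3 (Exact linearization)** Suppose that all variables of $S$ are bounded, and call the product of their domains the *box*. The *graph* of $S$ is

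$$\Gamma=\{(\bar v,f_1(\bar v),\dots,f_m(\bar v))\mid \bar v\text{ in the box}\}.$$

A linear formula, possibly with auxiliary variables, is an *exact linearization* of $S$ if the projection of its integer solutions onto $(\bar v,\bar w)$ is $\Gamma$.

## 3 From Polynomial Systems to Linear Constraints

### 3.1 Three Linearization Steps

The first step is binary expansion of a single product, as in [4,9]. We spell it out to keep track of its size.

**Lemma 1** *Let $x$ be a variable with a bounded domain.*

1. *There is a set of $O(\kappa_x)$ linear unit or binary clauses which, for each value of $x$ in its domain and each integer $q$, has exactly one solution in $z$ and its auxiliary variables. In this solution $z=xq$.*
2. *Given an integer $H\ge1$, unit clauses suffice if we additionally require $|q|\le H$.*

*Proof* Let $k=\kappa_x$. Take $h_0=0$, $s_0=0$, $x=\mathcal L_x+h_k$ and $z=\mathcal L_xq+s_k$. For $l=1,\dots,k$ add

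$$0\le b_l\le1,\qquad h_l=2h_{l-1}+b_l,\qquad s_l=2s_{l-1}+r_l,$$
$$b_l=0\rightarrow r_l=0,\qquad b_l=1\rightarrow r_l=q.$$

The $b_l$ are forced to be the binary digits of $x-\mathcal L_x$. By induction $s_l=h_lq$, whence $z=xq$.

For the second claim, replace the two implications by

$$-Hb_l\le r_l\le Hb_l,\qquad -H(1-b_l)\le q-r_l\le H(1-b_l).$$

For $b_l\in\{0,1\}$ these inequalities are equivalent to the implications together with $|q|\le H$. □

The second step shows that multiplying by a polynomial in $x$, of any degree, takes only one product by $x$.

**Lemma 2** *Let $g$ be a univariate integer polynomial, $B\ge1$ an integer, and $\mu=\mathcal U_x+2B+1$. Fix a value of $x$ in its domain and an integer $Y$ with $|Y|\le B$ and $|g(x)Y|\le B$. Then*

$$-B\le Z\le B,\qquad Z=g(\mu)Y-\mu q+xq\tag{1}$$

*has exactly one integer solution $(Z,q)$. It satisfies $Z=g(x)Y$ and $|q|\le(|g(\mu)|+1)B$.*

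*Proof* An integer $q$ satisfying the equation exists if and only if $Z\equiv g(\mu)Y\pmod{\mu-x}$, and it is then unique. Since $g(\mu)\equiv g(x)\pmod{\mu-x}$, this condition means $Z\equiv g(x)Y$. The modulus exceeds $2B$, so $g(x)Y$ is the only such $Z$ in $[-B,B]$. Finally, $|q|\le|(\mu-x)q|=|g(\mu)Y-Z|\le(|g(\mu)|+1)B$. □

The third step adds up any number of residues of one integer. It works because the moduli are nearly equal.

**Lemma 3** *Given positive integers $T$ and $C$, let $Q=1+2TC\cdot T!$ and $p_j=Q+j\cdot T!$ for $j\in[1,T]$.*

1. *The $p_j$ are pairwise coprime.*
2. *Let $Y,t_1,\dots,t_T$ be integers with $\sum_j|t_j|\le C$ and $Y\equiv t_j\pmod{p_j}$ for all $j$. Let $J\subseteq[1,T]$ and $\theta=\sum_{j\in J}1/p_j$. Then*
$$-C\le w\le C,\qquad -\tfrac12<Q(\theta Y-k)-w<\tfrac12\tag{2}$$
*has exactly one integer solution $(k,w)$, and in it $w=\sum_{j\in J}t_j$.*

*Proof* A prime dividing $p_i$ and $p_j$, with $i<j$, divides $(j-i)\,T!$ and therefore divides $T!$. This is impossible because $p_i\equiv1\pmod{T!}$.

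For the second claim, consider the integers $w_0=\sum_{j\in J}t_j$ and $k_0=\sum_{j\in J}(Y-t_j)/p_j$. We have

$$Q(\theta Y-k_0)=\sum_{j\in J}t_j\frac Q{p_j}=w_0-\varepsilon,\qquad\text{where }\ \varepsilon=\sum_{j\in J}t_j\Big(1-\frac Q{p_j}\Big).$$

As $0<1-Q/p_j<T\cdot T!/Q<1/(2C)$, we get $|\varepsilon|<1/2$. For arbitrary integers $k$ and $w$,

$$Q(\theta Y-k)-w=\big(Q(k_0-k)+w_0-w\big)-\varepsilon .$$

This lies strictly between $-1/2$ and $1/2$ if and only if the integer in parentheses is zero. If $|w|\le C$, then $|w_0-w|\le2C<Q$, so that integer is zero only for $k=k_0$ and $w=w_0$. □

After clearing denominators, (2) consists of four linear inequalities with integer coefficients.

### 3.2 Integer Intervals

Let us first see on an example how the steps fit together.

*Example 1* Consider $w=xy+x^2$ with $x,y\in[0,3]$ and the cover $\{x\}$. For readability we use the smaller numbers $Q=p_1=100$ and $p_2=101$. Let

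$$Y_0=101y-100,\qquad g(x)=101x-100x^2,\qquad Y_1=g(x)Y_0 .$$

Then $Y_1\equiv xy\pmod{100}$ and $Y_1\equiv x^2\pmod{101}$. For $x=3$ and $y=2$ we get $Y_1=-60894$. The fractional part of $Y_1(\frac1{100}+\frac1{101})$ is $\frac6{100}+\frac9{101}$. Multiplying it by $100$ gives $14.91\ldots$, which rounds to $w=15$.

**Theorem 1** *Let $S$ be a system whose variables are all bounded, and let $X$ be a cover. One can compute in polynomial time an exact linearization of $S$ that is a conjunction of $O(n+m+\kappa(X))$ atoms, each with at most four variables. Every point of the graph of $S$ extends to exactly one of its solutions.*

*Proof* Let $X=\{x_1,\dots,x_r\}$. List the terms of all the polynomials as $t_1,\dots,t_T$, so that $f_a=\sum_{j\in J_a}t_j$. We may assume $T\ge1$. Since $X$ is a cover, each term has the form

$$t_j=c_j\,y_j\prod_{i=1}^r g_{ji}(x_i),\tag{3}$$

where $c_j$ is a non-zero integer, $y_j$ is either $1$ or a variable outside $X$, and $g_{ji}$ is a power of its argument. We shall only use that the $g_{ji}$ are univariate integer polynomials.

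*Constants.* Let $R\ge1$ bound the absolute values of the variables. Let $\rho\ge1$ bound all $|g_{ji}(x_i)|$; it is obtained by summing the absolute values of the terms of $g_{ji}$ at $R$. Put $C=R\rho^r\sum_j|c_j|$, so that $\sum_j|t_j|\le C$ on the box.

Take the moduli of Lemma 3 and let $P$ be their product. By the Chinese remainder theorem there are $E_j\in[0,P-1]$ congruent to $1$ modulo $p_j$ and to $0$ modulo the other moduli. Define

$$g_i=\sum_{j=1}^TE_j\,g_{ji},\qquad B=PC\,(TP\rho)^r .$$

*Formula.* Let $G$ be the conjunction of the following.

1. The bounds of the $n$ variables.
2. The equation $Y_0=\sum_jE_jc_jy_j$. After collecting equal variables, we write it as $O(n)$ equations for its partial sums.
3. For $i=1,\dots,r$, the constraints (1) with $g=g_i$, $x=x_i$, $Y=Y_{i-1}$, $Z=Y_i$ and a fresh $q_i$. The product $x_iq_i$ is replaced by a fresh variable, defined by Lemma 1(2) with the bound on $q_i$ from Lemma 2.
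4. For $a=1,\dots,m$, the constraints (2) with $J=J_a$, $Y=Y_r$, $w=w_a$ and a fresh $k_a$.

The four groups have $O(n)$, $O(n)$, $O(\kappa(X))$ and $O(m)$ atoms, and no atom has more than four variables.

*Soundness and completeness.* Group 1 confines $\bar v$ to the box. Fix any $\bar v$ in the box. Group 2 determines $Y_0$, and $|Y_0|\le PC$. Since $|g_i(x_i)|\le TP\rho$, all the products $Y_0\,g_1(x_1)\cdots g_i(x_i)$ have absolute value at most $B$. By Lemmas 1 and 2 and induction on $i$, group 3 has exactly one solution, in which

$$Y_r=Y_0\prod_{i=1}^rg_i(x_i).$$

Modulo $p_j$ we have $Y_0\equiv c_jy_j$ and $g_i(x_i)\equiv g_{ji}(x_i)$, so $Y_r\equiv t_j$. By Lemma 3, group 4 has exactly one solution, in which $w_a=f_a(\bar v)$ for every $a$.

*Running time.* The number $C$ has polynomial length. Each $p_j$ has $O(T\log T+\log C)$ bits, so $P$ and $B$ have polynomial length as well. The same is true of the values $g_i(\mu)$ in (1), because degrees are given in unary. The $E_j$ are found with Euclid's algorithm. □

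### 3.3 Unbounded Variables

The domains of the variables outside the cover affect only the coefficients in Theorem 1. Very large bounds can therefore be placed on them without changing the number of clauses.

**Theorem 2** *Let $F=L\wedge S$ be a polynomial constraint and $X$ a cover of $S$ of finite weight. One can compute in polynomial time a conjunction $G$ of $O(n+m+\kappa(X))$ linear atoms such that:*

- Soundness: *every solution of $L\wedge G$ restricts to a solution of $F$.*
- Completeness: *every assignment to $X$ that extends to a solution of $F$ also extends to a solution of $L\wedge G$.*

*Proof* We use the following consequence of [17, Theorem 17.1]. If a system $Ap\le b$ with integer data and $s$ unknowns has an integer solution, then it has one with entries at most $(s+1)\Delta$ in absolute value. Here $\Delta$ is the largest absolute value of a subdeterminant of $[A\ b]$.

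Give the variables of $X$ values in their domains. Then $F$ becomes a linear formula in the remaining $s$ variables, with atoms that compare an affine expression $\ell$ with zero. We can compute a number $C'$ of polynomial length that bounds the coefficients and constants of all these expressions, whatever values were chosen.

Suppose that this formula has a solution. Record the sign of each $\ell$ at that solution as $\ell\ge1$, as $\ell\le-1$, or as $0\le\ell\le0$. Every integer solution of the recorded inequalities satisfies the formula. By the result quoted, there is one with entries bounded in absolute value by

$$H=(s+2)!\,(C'+1)^{s+1}.$$

Now assign the domain $[-H,H]$ to each unbounded variable of $S$, and let $G$ be given by Theorem 1 for the cover $X$. Soundness holds because $G$ implies $S$. Completeness holds because the small solution just found lies in the new box. □

### 3.4 Finite Domains

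The general form (3) also accommodates the finite domains of [4, Section 3.3].

**Corollary 1** *Let $F$ be a polynomial constraint with $m$ non-linear atoms in $n$ variables, and let $X$ be a cover of their polynomials. Suppose that each $x\in X$ ranges over an explicitly listed set of $K_x\ge2$ rationals, and that the other variables are integers. One can compute in polynomial time an equisatisfiable linear formula over the integers, by replacing each atom of $F$ with a linear atom and adding $O(n+m+\sum_{x\in X}\log K_x)$ unit clauses.*

*Proof* By interpolation, find an integer polynomial $\gamma_x$ and a positive integer $d_x$ such that $\gamma_x(i)/d_x$ runs through the domain of $x$ as $i$ runs through $[0,K_x-1]$. Both have polynomial size. Substitute $x'/d_x$ for $x$, clear denominators in each atom, and name the non-linear polynomials.

Introduce variables $i_x\in[0,K_x-1]$. Add the equations $x'=\gamma_x(i_x)$ to the system, and replace $x'$ by $\gamma_x(i_x)$ in the named polynomials, without expanding. All terms now have the form (3) with respect to the variables $i_x$. The proofs of Theorems 1 and 2 apply unchanged. □

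## 4 Implementation Issues

### 4.1 Choosing the Cover

The translation uses no intermediate monomials, so the NP-hard selection problem of [4, Lemma 7] does not arise. The only choice to be made is that of the cover.

**Lemma 4** *If $\tau<\infty$, a cover of weight at most $2\tau$ can be found in polynomial time.*

*Proof* A cover of finite weight contains every variable that occurs with exponent at least two, and every variable that shares a monomial with a different, unbounded variable. Select all these variables. Join two of the remaining bounded variables by an edge if they share a monomial. The selection is completed to a cover precisely by the vertex covers of this graph. The algorithm of Bar-Yehuda and Even [2] finds one of at most twice the minimum weight. □

Theorems 1 and 2 thus give $O(n+m+\tau)$ clauses. For pure systems this is $O(m+\tau)$.

### 4.2 Keeping Coefficients Short

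For pure systems of fixed degree, the idea from the introduction achieves the same order of clauses with much shorter numbers.

**Lemma 5** *Let $S$ be a pure system of degree at most $d$ with all domains inside $[-R,R]$, where $R\ge2$, and let $X$ be a cover. One can compute in polynomial time an exact linearization with $O(dm+\kappa(X))$ unit or binary clauses, in which every number has $O(d\log R)$ bits.*

*Proof* Order the factors of each monomial so that all but the first belong to $X$, and name the partial products. This gives at most $dm$ equations $z=xs$ with $x\in X$. Add the bounds of the original variables and the valid bounds $|z|\le R^d$. Under these bounds, $|z-xs|<\beta$ for $\beta=2R^{d+1}$.

Let $z_j=xs_j$, for $j=0,\dots,h$, be the equations with a given multiplier $x$. Their conjunction is equivalent to

$$\sum_j\beta^jz_j=x\sum_j\beta^js_j .$$

Indeed, if this equation holds, the first non-zero difference $z_j-xs_j$ would be a multiple of $\beta$, which is impossible. Horner's rule defines the two sums by $O(h+1)$ equations with coefficients $1$ and $\beta$. Lemma 1(1) handles the remaining product. Summing over $x\in X$ gives the bound. □

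## 5 Lower Bounds

### 5.1 Bounded Systems

A *progression* is a sequence of five integer points $\bar v+t\bar\delta$, $t\in[0,4]$, in the box. A polynomial is *affine along* it if its five values form an arithmetic progression.

**Definition 4 (Non-degenerate system)** A system with bounded variables is *non-degenerate* if, whenever all the $f_a$ are affine along a progression, so is each of their monomials.

Pure systems are non-degenerate by definition. The next lemma shows that the property is also typical in general.

**Lemma 6** *Fix a box with $W$ points and the monomials of each $f_a$. If the coefficients are drawn independently and uniformly from $[1,\Omega]$, the system is non-degenerate with probability at least $1-W^2/\Omega$.*

*Proof* There are at most $W^2$ progressions. If a monomial of $f_a$ is not affine along one of them, one of its second differences there is non-zero. Once the other coefficients are fixed, at most one value of the coefficient of that monomial makes the corresponding second difference of $f_a$ vanish. The union bound gives the claim. □

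**Theorem 3** *Every exact linearization of a non-degenerate system, and in particular of a pure system with bounded variables, has at least $(n+m+\tau)/8$ atoms.*

*Proof* Suppose that the linearization has $N$ atoms, comparing the entries of $Ap$ with those of $b$. Here $A$ is an integer matrix and $p\in\mathbb Z^s$ collects all the variables. The truth of the formula depends only on the sign vector of $Ap-b$. Let $\pi$ be the projection onto $(\bar v,\bar w)$.

*Step 1: $n+m\le N$.* If $p$ is a solution and $\eta$ is an integer vector with $A\eta=0$, then all points $p+t\eta$ with $t\in\mathbb Z$ are solutions. Since $\Gamma$ is finite, $\pi(\eta)=0$. Thus $\ker A\subseteq\ker\pi$, and $A$ has rank at least $n+m$.

*Step 2: a colouring.* For each variable $v$, let $D_v$ be the set of positive elements or the set of negative elements of its domain, whichever is larger. Then $|D_v|\ge K_v/3\ge2^{\kappa_v}/6$.

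For each point $\bar v$ of $D=\prod_vD_v$, choose a solution $p$ extending it. Colour $\bar v$ with the sign vector of $Ap-b$ and with the class of $Ap$ in $\Lambda/4\Lambda$, where $\Lambda=A\mathbb Z^s$. The lattice $\Lambda$ has rank at most $N$, so there are at most $3^N4^N=12^N$ colours.

*Step 3: two points of the same colour.* Let $\bar v$ and $\bar v'$ have the same colour, with chosen solutions $p$ and $p'$. Then $A(p'-p)=4Aq$ for an integer vector $q$. For $t\in[0,4]$, the vector $A(p+tq)$ lies on the segment between $Ap$ and $Ap'$, so $p+tq$ is a solution. By Step 1, $\pi(p+4q)=\pi(p')$.

The projections of these five solutions lie in $\Gamma$. They give a progression $\bar v+t\bar\delta$ from $\bar v$ to $\bar v'$ along which all the $f_a$ are affine. By non-degeneracy, so is every monomial $M$ of the system.

We claim that the degree $e$ of $M$ in the variables on which $\bar v$ and $\bar v'$ differ is at most one. Consider the real polynomial $\varphi(t)=M(\bar v+t\bar\delta)$. Corresponding coordinates of $\bar v$ and $\bar v'$ are non-zero and have equal signs. Hence $\varphi$ has degree $e$, all its roots are real, and none of them satisfies $0\le t\le4$.

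Assume $e\ge2$, and let $\alpha$ of the roots be negative, counting multiplicities. By Rolle's theorem, $\varphi''$ has at least $\alpha-2$ negative roots and at least $e-\alpha-2$ roots greater than $4$. It also has three roots between $0$ and $4$, because $\varphi$ agrees with an affine function at five points there. So the non-zero polynomial $\varphi''$, of degree $e-2$, has at least $e-1$ roots. This contradiction proves the claim.

*Step 4: counting.* Fix a colour class and let $I$ be the set of variables that are not constant on it. By Step 3, no variable of $I$ occurs with exponent two or more.

For distinct $u,u'\in I$, some pair of points of the class differs in both. To see this, take two points that differ in $u$. If they agree in $u'$, take a third point with another value of $u'$; it differs in $u$ from at least one of them. By Step 3 again, $u$ and $u'$ share no monomial.

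The complement of $I$ is therefore a cover, and the class has at most

$$\prod_{v\in I}|D_v|=\frac{|D|}{\prod_{v\notin I}|D_v|}\le\frac{6^n|D|}{2^\tau}$$

points. It follows that $12^N\ge2^\tau/6^n$. Using $n\le N$, we obtain $\tau\le N\log72<7N$. Adding the inequality of Step 1 completes the proof. □

Combining Theorem 1, Lemma 4 and Theorem 3, we get:

**Corollary 2** *For every pure system with bounded variables, and more generally for every non-degenerate system, the least number of atoms in an exact linearization is $\Theta(n+m+\tau)$, with absolute constants. An exact linearization of this size can be computed in polynomial time.*

### 5.2 Unbounded Systems

Finally, we show that the artificial bounds in Theorem 2 are necessary. The equation in the next lemma has an exact linearization with $O(k)$ atoms whenever $y$ is restricted to a bounded interval, however large.

**Lemma 7** *For every $k\ge1$ there is a multilinear integer polynomial $g$ in $k$ variables such that any linear formula whose integer solutions project onto*

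$$\{(\bar x,y,w)\mid \bar x\in\{0,1\}^k,\ y\in\mathbb Z,\ w=g(\bar x)\,y\}$$

*has at least $2^{k/2}-2$ atoms.*

*Proof* Take such a formula for some $g$, with atoms comparing linear forms $\ell_1,\dots,\ell_N$ with constants $b_1,\dots,b_N$. Fix $\bar x$. Some sign vector is shared by solutions with this $\bar x$ and infinitely many values of $y$. By Dickson's lemma, two of these solutions $p,p'$, with different values of $y$, satisfy $|\ell_i(p)-b_i|\le|\ell_i(p')-b_i|$ for all $i$.

Put $\delta=p'-p$ and $I=\{i\mid\ell_i(\delta)=0\}$. For $i\notin I$, the number $\ell_i(\delta)$ has the sign of $\ell_i(p)-b_i$. Let $\eta$ be an integer vector annihilated by all $\ell_i$ with $i\in I$. For every integer $c$, the point $p+t\delta+c\eta$ is then a solution for all large integers $t$.

The $\bar x$-part of $\delta$ is zero and $c$ is arbitrary, so the $\bar x$-part of $\eta$ is zero too. The form $w-g(\bar x)y$ vanishes on $p$, on $\delta$ and on these solutions, hence on $\eta$. It therefore lies in the span of the $\ell_i$ with $i\in I$. The form $y$ does not, since it is non-zero on $\delta$.

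Write the forms $\ell_1,\dots,\ell_N,y,w$ in a basis of their span, and pad with zeros to get a square matrix of order $N+2$. This matrix does not depend on $\bar x$. By Cramer's rule, each $g(\bar x)$ is, up to sign, a quotient of two of its minors. The vector of the $2^k$ values of $g$ thus lies in the image of one of finitely many rational maps with $(N+2)^2$ arguments.

If $(N+2)^2<2^k$, the components of each such map are algebraically dependent, so its image lies in the zero set of a non-zero polynomial. Some integer vector avoids all these finitely many zero sets. It is the table of values of a multilinear integer polynomial, which we take as $g$. □

## 6 Conclusions

Whenever the case analysis of [4] yields a linear formula, an equisatisfiable one can be obtained in polynomial time with $O(n+m+\tau)$ new unit clauses instead of $O(V\log K)$ unit or binary clauses. For each system of monomials over bounded intervals, no solution-preserving translation uses fewer atoms by more than a constant factor. This optimality concerns translations that preserve solutions; we prove no lower bound for those that preserve only satisfiability.

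Two questions remain open. One is whether a pure system with unbounded variables can be linearized with $O(m+\tau)$ atoms while keeping all its solutions. The other is whether, in practice, the saving in clauses outweighs the cost of computing with longer numbers.
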